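# Quaternion Non-negative Matrix Factorization at a Single Wavelength: rank, uniqueness and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaternion non-negative matrix factorization (QNMF) writes a matrix of Stokes vectors as a non-negative mixture of polarized sources. Flamant, Miron and Brie, who introduced it, studied when it is unique and asked how the non-negative rank extends to it. We determine the complexity of both questions for exact rational data, with the number of sources part of the input. Already at a single wavelength, deciding whether a given number of sources suffices is $\exists\mathbb R$-complete, and deciding whether a given QNMF is essentially unique is $\forall\mathbb R$-complete. Unmixing one polarization image is thus as hard as deciding arbitrary systems of real polynomial equations, whereas the ordinary non-negative rank takes polynomial time for any fixed number of wavelengths. We also show that essentially unique QNMFs admit no uniform Hölder stability exponent. On the positive side, three or more distinct fully polarized sources are determined by one image, and computed by linear programming, if the data reach purity $3/4$ at both ends of every edge of the source polytope. The constant $3/4$ is optimal for uniqueness.

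## I. Introduction

Polarimetric cameras record four Stokes parameters per pixel and wavelength. Flamant, Miron and Brie [1] introduced QNMF to separate such data into physically admissible sources. They gave a sufficient uniqueness condition for two sources and a necessary one for any number of non-vanishing sources. They closed by asking whether the non-negative rank of Cohen and Rothblum [2], and its properties, carry over to polarized data. Later work treated the pure-pixel case [3] and descent algorithms [4].

The corresponding questions for non-negative matrix factorization (NMF) are well studied. The non-negative rank is NP-hard [5] and $\exists\mathbb R$-complete [6]. The same holds for the closely related problem of nesting a polytope with few vertices between two given polytopes [7]. These proofs use a growing dimension, and for a fixed number of rows the non-negative rank is computable in polynomial time [8]. In dimension three, with both polytopes in the input, nesting is NP-hard [9] and may require irrational vertices [10]. Uniqueness of NMF has been approached through rigidity theory [11] and exact algebraic algorithms [12].

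Polarization replaces the non-negative orthant by a round cone. This paper shows that the curvature of one such four-dimensional cone produces all the complexity of real algebraic geometry. We obtain three results, each for a single wavelength.

1. The polarized non-negative rank is $\exists\mathbb R$-complete, and essential uniqueness is $\forall\mathbb R$-complete (Theorem 1). Hence no polynomial-time criterion characterizes uniqueness unless $\mathrm P=\exists\mathbb R$.
2. An essentially unique QNMF of size polynomial in $K$ can be so unstable that a data perturbation of order $t^{2^K}$ lets a source move by order $t$ (Theorem 2).
3. For distinct fully polarized sources, purity $3/4$ along the edges of the source polytope guarantees unique sources and a polynomial-time algorithm (Theorem 3).

The first two are worst-case results. Their instances have more sources than Stokes channels, and some of their pixels are pure.

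The closest earlier reduction [7] confines vertices to edges of an outer polytope, where they perform exact arithmetic. Our outer body is the fixed Poincaré ball. It has no edges, and we have no exact addition. Instead, chains of tangent circles transmit linear inequalities to first order, and two small configurations extract squares at second order.

We borrow several ideas:

- localizing vertices by counting them [7];
- working at a doubly exponentially small scale, from Miltzow and Schmiermann [13], whose theorem requires exact addition;
- crossing two variables through their sum [14];
- lifting circles to a paraboloid [15];
- viewing nesting as a hitting-set problem [16].

Section II fixes notation and Section III defines the rank. Section IV gives the complexity results and their construction. Section V presents the algorithm, and Section VI concludes. The longer proofs are in the appendices.

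## II. Preliminaries

### A. Non-negative quaternions

A Stokes vector is written $q=S_0+\boldsymbol iS_3+\boldsymbol jS_1+\boldsymbol kS_2$. The admissible ones form the cone
$$\mathbb H_{\mathcal S}=\{q:\ |\mathrm{Im}\,q|\le \mathrm{Re}\,q\}.$$
A non-zero $q\in\mathbb H_{\mathcal S}$ defines the point $\mathrm{Im}\,q/\mathrm{Re}\,q$ of the unit ball of $\mathbb R^3$. If this point lies on the sphere, $q$ is *fully polarized* and the point is its *axis*. Fully polarized states span the extreme rays of $\mathbb H_{\mathcal S}$.

A QNMF with $P$ sources is a factorization $\mathbf X=\mathbf W\mathbf H$ with $\mathbf W\in\mathbb H_{\mathcal S}^{M\times P}$ and $\mathbf H\in\mathbb R_+^{P\times N}$. The columns of $\mathbf X$ are the *pixels*. The QNMF is *essentially unique* if every QNMF of $\mathbf X$ with $P$ sources differs from it only by ordering and positive scaling [1, Definition 1].

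### B. A planar chart

Put $s=S_0+S_3$, $z=S_0-S_3$ and $\zeta=(S_1,S_2)$. Then $q\in\mathbb H_{\mathcal S}$ if and only if $s,z\ge0$ and $sz\ge|\zeta|^2$. Scaling to $s=1$ identifies a ray with a point $(\zeta,z)$ satisfying $z\ge|\zeta|^2$. One fully polarized ray has $s=0$, and we call it $\infty$. The other fully polarized rays are the *lifts* $\hat v=(v,|v|^2)$ of points $v\in\mathbb R^2$.

The height above the tangent plane at $\hat v$ is the affine function
$$\eta_v(\zeta,z)=z-2\langle v,\zeta\rangle+|v|^2\ \ge\ |\zeta-v|^2, \tag{1}$$
with equality for lifts.

Let $M=1$ and let $\infty$ be a source. A pixel $(\zeta,z)$ is then a non-negative combination of the sources exactly when it lies in, or vertically above, the convex hull of the other sources. We say that it is *covered*.

### C. Complexity over the reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability over $\mathbb R$ of integer polynomial equations and inequalities. It contains NP. The complementary class is $\forall\mathbb R$. We use three known facts.

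**(F1)** Deciding whether a system of equations of the forms $x+y=z$ and $xy=1$ has a solution in $[1/2,2]^n$ is $\exists\mathbb R$-complete [17].

**(F2)** Consider the minimum of a rational quadratic polynomial over a compact set defined by non-strict rational quadratic inequalities, with total input length $L$. It is zero or has absolute value at least $2^{-2^{\mathrm{poly}(L)}}$ [18].

**(F3)** A planar graph can be drawn in polynomial time on an integer grid of polynomial size, with nodes as disjoint horizontal segments and edges as non-overlapping vertical segments that meet only their two end nodes [19].

## III. Polarized non-negative rank

### A. Definition

**Definition 1.** The *polarized non-negative rank* $\mathrm{rank}_{\mathcal S}\mathbf X$ of $\mathbf X\in\mathbb H_{\mathcal S}^{M\times N}$ is the least number of sources in a QNMF of $\mathbf X$.

For $M=1$, it is the least number of points of the unit ball whose convex hull contains the normalized pixels.

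### B. Relation with NMF

**Proposition 1.** *Let $r$ be the dimension of the real span of the pixels. Then*
$$\max\{r,\ \mathrm{rank}_+\mathrm{Re}\,\mathbf X\}\le\mathrm{rank}_{\mathcal S}\mathbf X\le N.$$
*Moreover, $\mathrm{rank}_{\mathcal S}\mathbf X$ equals $\mathrm{rank}_+\mathbf X$ if $\mathbf X$ is real, and equals $r$ if $r\le2$. The value $N$ is attained for $M=1$ and every $N$.*

*Proof.* The pixels lie in the real span of the sources, the real part of a QNMF is an NMF, and $\mathbf X=\mathbf X\mathbf I$ is a QNMF. Every NMF is a QNMF. A finitely generated pointed cone of dimension $r\le2$ has $r$ extreme rays. Finally, $N$ fully polarized pixels with distinct axes must all be sources. ∎

The property that fails is the bound $\mathrm{rank}_+\le M$, which makes NMF tractable for fixed $M$.

## IV. Complexity of rank and uniqueness

### A. Main results

**Theorem 1.** *Let $M=1$, with rational inputs and with $P$ part of the input.*

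*(a) Deciding whether $\mathrm{rank}_{\mathcal S}\mathbf X\le P$ is $\exists\mathbb R$-complete.*

*(b) Deciding whether a given QNMF is essentially unique is $\forall\mathbb R$-complete. Hardness holds even if its sources are fully polarized, have distinct axes, and number exactly $\mathrm{rank}_{\mathcal S}\mathbf X$.*

Appending zero rows extends both completeness statements to every fixed $M$.

**Theorem 2.** *For every $K\ge1$ there is an essentially unique rational QNMF $\mathbf X=\mathbf W\mathbf H$, with $M=1$ and bit size polynomial in $K$, with the following property. For some $c_K>0$ and all small $t>0$, a matrix $\mathbf X_t$ with $\|\mathbf X_t-\mathbf X\|_F\le t^{2^K}$ has a QNMF with the same number of sources, one of which lies at distance at least $c_Kt$, in the unit ball, from every source of $\mathbf W$.*

We first study three sources near a circle. We then prepare a planar system of inequalities and convert it into an image.

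### B. One cell

A *cell* is a closed disc with centre $o$ and radius $R\in\{1,3/2\}$, together with three *vertices* $v_i=o+Rn_i$. The unit vectors $n_i$ satisfy $n_2=-n_1$ and $n_3\perp n_1$. The *probe* $(\lambda_1:\lambda_2:\lambda_3)$ is the pixel $\sum_i\lambda_i\hat v_i$, with the non-negative weights normalized to sum to one. It lies on the plane
$$z=\Pi(\zeta):=2\langle o,\zeta\rangle-|o|^2+R^2.$$

Suppose that a source $(v_i+d_i,z_i)$ lies near each $\hat v_i$. Let $\eta_i$ be the value of $\eta_{v_i}$ at this source, and put
$$\rho_i=\langle d_i,n_i\rangle,\qquad u_i=\rho_i+\frac{\eta_i}{2R}.\tag{2}$$
The source lies at height $2Ru_i$ above $\Pi$. Let $\ell$ be the affine function with $\ell(v_i+d_i)=u_i$, and let $g$ be its gradient. The plane through the three sources is $\Pi+2R\ell$.

Since $\ell(v_i)=u_i-\langle g,d_i\rangle$, the value of $\ell$ at the planar position of the probe is
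$$F=\sum_i\lambda_i\big(u_i-\langle g,d_i\rangle\big).\tag{3}$$
The same identity gives
$$Rg=\frac{u_1-u_2}{2}\,n_1+\Big(u_3-\frac{u_1+u_2}{2}\Big)n_3+O\big(|g|\max_i|d_i|\big).\tag{4}$$
In particular, $|g|=O(\max_i|u_i|)$.

The probe is covered if $F\le0$ and its planar position lies in the triangle of the $v_i+d_i$. Conversely, if all other sources lie above $\Pi+2R\ell$, a covered probe has $F\le0$.

Finally, let two cells be externally tangent at a common vertex. Their values of $\rho$ there are opposite, so (1) gives
$$u+u'=\Big(\frac1{2R}+\frac1{2R'}\Big)\eta\ \ge\ \frac23|d|^2.\tag{5}$$

### C. A planar system of inequalities

**Lemma 1.** *From an instance of (F1), one can compute in polynomial time rational quadratic polynomials $q_1,\dots,q_J$ and an integer $K\ge1$, written in unary, with the following property. Put*
$$\omega=\min_{\xi\in[1,2]^n}\max_i q_i(\xi),\qquad \gamma=2^{-2^K}.$$
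*Then $\omega\le-\gamma$ if the instance is solvable, and $\omega\ge\gamma$ otherwise.*

*Proof.* See Appendix A. ∎

The squares $(x_j+x_{j'})^2$, $0\le j\le j'\le n$, span all quadratic forms. We can therefore write
$$x_0^2\,q_i(x_1/x_0,\dots,x_n/x_0)=\sum_{l=1}^{L_i}a_{il}\,y_{il}^2,\tag{6}$$
where each $y_{il}$ is some $x_j+x_{j'}$ and the $a_{il}$ are non-zero rationals. By adding and subtracting a square, we ensure that both signs occur. We list the positive coefficients first.

We now form a system with levels $0,\dots,K+1$. Level $0$ consists of one variable $\delta_0$. For $1\le k\le K$, level $k$ has a variable $\delta_k$ and the inequalities
$$\tfrac12\delta_{k-1}^2-\delta_k\le0,\qquad \delta_k-2\delta_{k-1}^2\le0.\tag{7}$$
Level $K$ also has variables $x_j$ and $y_{il}$. With $x_0:=\delta_K$, they satisfy
$$x_0\le x_j\le2x_0\quad(1\le j\le n),\qquad y_{il}=x_j+x_{j'},\tag{8}$$
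where each equation stands for two inequalities. Level $K+1$ has variables $\sigma_{il}$, $1\le l<L_i$, and the inequalities
$$\sigma_{i,l-1}+a_{il}y_{il}^2-\sigma_{il}\le0\qquad(1\le l\le L_i),\tag{9}$$
in which $\sigma_{i0}$ and $\sigma_{iL_i}$ are omitted.

Next we make the graph joining variables to inequalities planar. Draw the graph of (8) in a horizontal strip, with polynomially many simple crossings. Put $x_0$ on the lower boundary and the $y_{il}$, in order, on the upper boundary. The graphs of (7) and (9) fit below and above the strip without crossings.

On each edge, insert a copy of its variable just before and just after each crossing, and let the inequality use the last copy. Tie consecutive copies, starting from the original, by two opposite inequalities unless a crossing separates them. At a crossing surrounded by $p,q,p',q'$ in cyclic order, insert a variable $w$ and impose
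$$p+q\le w,\qquad w\le q+p',\qquad p'+q'\le w,\qquad w\le q'+p.\tag{10}$$
Each of these inequalities fits in one quadrant. Adding them shows that all four are tight, so $p=p'$, $q=q'$ and $w=p+q$.

All new variables and inequalities have level $K$. The graph is now planar, and every inequality has two or three terms.

### D. The image

Draw the graph as in (F3). Enlarge the drawing by a large constant, lengthen the node segments slightly, and shift the edges so that those meeting a common node are well separated.

We replace segments by *chains* of externally tangent cells, in which consecutive cells share their point of tangency as a vertex. Each chain is oriented, so its cells have an *entry* and an *exit* vertex. Points of tangency are *free* vertices, and all other vertices are *fixed*.

A *plain* cell has a free entry, a free exit, one fixed vertex and the probe $(1:1:1)$. It is either straight or a right-angled corner. Corners and the special cells below have radius $1$ and integer centres. Straight plain cells fill the gaps, which is possible because every integer $\ge2$ is a sum of diameters $2$ and $3$.

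**Rings.** Each variable becomes a closed rectangular chain around its segment.

**Wires.** Each term of an inequality becomes a chain of plain cells directed towards that inequality. A wire has a *nominal load*, determined by the way it starts.

- *Tap: load $\pm x$.* This is a straight cell of the ring of $x$, with entry $v_1$, exit $v_2$, and $v_3$ pointing outwards. The wire starts at $v_3$. The tap has the probe $(1:1:0)$, together with $(2:1:1)$ for load $x$ or $(1:2:1)$ for load $-x$.

- *Cross: load $y^2$.* In local coordinates, two plain cells of the ring of $y$ have centres $(\pm1,0)$ and meet at the origin. Their fixed vertices are $\pm(1,1)$. Inside the ring, add an *inner cell* with centre $(0,-1)$ and probe $(1:1:1)$. Its vertices are the origin and the fixed points $(0,-2)$ and $(-1,-1)$. Outside the ring, the wire starts with the cell of centre $(0,1)$, entry $(0,0)$, exit $(0,2)$ and fixed vertex $(1,1)$.

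- *Elbow: load $-y^2/4$.* A short wire of load $-y$ runs from a tap to the vertex $v_3$ of a unit cell, called the elbow. The elbow has $v_2$ fixed and carries the probes $(1:1:0)$ and $(1:1:1)$. The outgoing wire starts at $v_1$ with a straight unit cell, then turns a corner to become vertical again.

Linear terms use taps, positive squares use crosses, and negative squares use elbows. Each term is thus $c$ times its nominal load, for some rational $c>0$.

**Bars.** Each inequality becomes a horizontal chain. It contains one straight *receiving cell* per term, with entry $v_1$, exit $v_2$ and probe $(1:1:c)$. The wire of that term ends at $v_3$. The bar begins and ends with receiving cells, and its first entry and last exit are fixed. We number its terms in the order of the chain.

The discs are disjoint, apart from the prescribed tangencies and the four discs of each cross. The coordinates above show that, in a cross too, no disc contains a vertex other than its own three. All coordinates are multiples of $1/2$. Hence, for each cell,
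$$|v|^2-\Pi(v)=|v-o|^2-R^2\ge\tfrac14\quad\text{for every other vertex }v.\tag{11}$$

**Sentinels.** The probes introduced so far are called *ordinary*. Each free vertex $v$ also receives a *sentinel*: a probe of a cell containing $v$, with weight $1-2\theta$ on $v$ and weight $\theta$ on each of the other two vertices.

To choose that cell, regard all variables as positive and give $v$ a sign:

- on a ring, including the origin of a cross, the sign is $+$;
- otherwise, on a wire, it is the sign of the nominal load;
- on a bar, it is the sign of the first term if $v$ precedes the second receiving cell, and minus the sign of the third term if not.

The vertex joins an earlier cell to a later one, along the ring in the case of a cross. Its sentinel goes in the earlier cell for sign $+$ and in the later cell for sign $-$.

**The data.** The pixels of $\mathbf X$ are $\infty$, the lifts of the fixed vertices, the ordinary probes and the sentinels. The sources in $\mathbf W$ are $\infty$ and the lifts of all vertices. Let $P$ be their number. The probe weights define a rational QNMF $\mathbf X=\mathbf W\mathbf H$.

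From now on, $C\ge1$ denotes a quantity bounded by $2^{\mathrm{poly}(L)}$, where $L$ is the size of the system. It may change from line to line, but it does not depend on $\theta$. The symbol $O(\cdot)$ hides such a factor. We take $\theta=2^{-\mathrm{poly}(L)}$, smaller than the fixed powers of $1/C$ needed below. The whole construction takes polynomial time.

**Proposition 2.** *One has $\mathrm{rank}_{\mathcal S}\mathbf X=P$. If $\omega\ge\gamma$, then $\mathbf X=\mathbf W\mathbf H$ is essentially unique.*

*Proof.* See Appendix B. ∎

**Proposition 3.** *Let $\omega\le-\gamma$ and $0<t\le\theta^2$. Then $\mathbf X$ has a QNMF with $P$ sources in which the free vertices of the ring of $\delta_0$ are displaced by $t+O(t^2)$. Their sentinels satisfy $F\le-t/2$ and have planar positions inside the displaced triangles.*

*Proof.* See Appendix C. ∎

### E. Proofs of the main results

*Proof of Theorem 1.* We begin with membership. In (a) we may assume $P\le N$, and the existence of a QNMF is then an existential sentence of polynomial size.

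In (b), consider the rank-one terms $w_p\mathbf h_p$ of the given QNMF. If one is zero or two are equal, uniqueness fails. Otherwise it fails exactly when there is a QNMF with $P$ sources that omits one of these terms. This is again an existential sentence of polynomial size.

Hardness in (b) follows from Lemma 1 and Propositions 2 and 3.

For hardness in (a), put $t=\theta^2$. Append to $\mathbf X$ a copy of the sentinel of one vertex of the ring of $\delta_0$, lowered by $t$. The sentinel lies at least $\theta$ above the paraboloid, so the new pixel is admissible. If $\omega\le-\gamma$, the sources of Proposition 3 cover it, because $2RF\le-t$. If $\omega\ge\gamma$, the only $P$ sources that cover $\mathbf X$ are those of $\mathbf W$. By (11), they do not cover the new pixel. The enlarged matrix thus has rank at most $P$ exactly when the instance of (F1) is solvable. ∎

*Proof of Theorem 2.* Apply the construction with $n=J=1$, $q_1=1$ and the given $K$. By Proposition 2, the QNMF is essentially unique.

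Appendix C uses $\omega\le-\gamma$ only to satisfy (9). Carry it out with $\xi=1$ and all $\sigma_{il}=\delta_K^2$. The only probes that may be uncovered belong to bars of level $K+1$. They lie over their displaced triangles and have $F=O(\delta_K^2)=O(t^{2^{K+1}})$. Raising them by $O(t^{2^{K+1}})$ gives $\mathbf X_t$, while the ring of $\delta_0$ has moved by order $t$. ∎

## V. An algorithm at purity 3/4

This section gives a condition under which one image determines its sources efficiently. It needs no pure pixel, no linear independence and no minimum separation between sources.

Let $M=1$, and let $\mathcal B\subset\mathbb R^3$ be the convex hull of the normalized non-zero pixels $b_n$.

**Theorem 3.** *Let $\mathbf X=\mathbf W\mathbf H$ have $P\ge3$ fully polarized sources with distinct axes $\mu_1,\dots,\mu_P$. Suppose that*
$$\tfrac34\mu_p+\tfrac14\mu_q\in\mathcal B\tag{12}$$
*for every ordered pair such that $[\mu_p,\mu_q]$ is an edge of $\mathrm{conv}\{\mu_1,\dots,\mu_P\}$.*

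*Then $\mathrm{rank}_{\mathcal S}\mathbf X=P$, and every QNMF with $P$ sources has the same sources up to order and scale. For rational $\mathbf X$, the number $P$ and the axes can be computed from $\mathbf X$ in polynomial time.*

*Uniqueness of the sources can fail if the weights $(\tfrac34,\tfrac14)$ are replaced by $(\beta,1-\beta)$, for any $\beta\in[\tfrac12,\tfrac34)$.*

*Proof.* See Appendix D. ∎

The activations need not be unique, since the sources may be linearly dependent.

The algorithm solves a convex relaxation of the rank. For a unit vector $e$, define the cap
$$\Gamma(e)=\Big\{\mu\in\mathbb S^2:\ \langle\mu,e\rangle\ge\max_n\langle b_n,e\rangle\Big\}.$$
Points of the sphere enclose $\mathcal B$ exactly when they meet every such cap. We therefore solve
$$\min\ \nu(\mathbb S^2)\quad\text{subject to}\quad\nu(\Gamma(e))\ge1\ \text{ for all }e\in\mathbb S^2,\tag{13}$$
over finitely supported non-negative measures $\nu$. Under (12), the unique minimizer puts unit mass on each true axis, and (13) reduces to a linear program of polynomial size.

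## VI. Conclusion

The non-negative rank extends naturally to polarized data, but its tractability for few wavelengths does not. With an unbounded number of sources, one wavelength makes the rank $\exists\mathbb R$-complete and essential uniqueness $\forall\mathbb R$-complete. Uniqueness alone also gives no uniform stability exponent. Efficient guarantees therefore need further assumptions, of which (12) is one example. Our reduction does not address linearly independent sources or polarimeters that do not measure $S_3$.

## Appendix A. Proof of Lemma 1

Let $f_i=0$ be the equations of the instance. Applying (F2) to the epigraph of $\max_i|f_i|$ gives a polynomially bounded integer $s$ with the following property: if the instance is unsolvable, then $\max_i|f_i|>2^{-2^s}$ throughout the box.

Add variables $t_0,\dots,t_s\in[-1,1]$, and let the polynomials $q$ be
$$t_0-\tfrac12,\qquad -t_j,\qquad t_{j+1}-t_j^2,\qquad \pm f_i-t_s.$$
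At a solution of the instance, the choice $t_0=1/4$, $t_{j+1}=t_j^2/2$ makes all of them negative. Conversely, if all are non-positive at some point, then $|f_i|\le t_s\le2^{-2^s}$ there, so the instance is solvable.

Thus $\omega<0$ in the solvable case and $\omega>0$ otherwise. Map the box affinely onto $[1,2]^n$, and apply (F2) once more to obtain $K$. ∎

## Appendix B. Proof of Proposition 2

### 1. Localization

Consider any QNMF of $\mathbf X$. The ray $\infty$ and the lifts of the fixed vertices are extreme, so they are sources. The sentinel of a free vertex $v$ has $\eta_v\le18\theta$. Some source must then have $\eta_v\le18\theta$, and by (1) it lies within $O(\sqrt\theta)$ of $\hat v$. These sources are distinct, so $\mathrm{rank}_{\mathcal S}\mathbf X=P$.

Suppose from now on that there are exactly $P$ sources. They are the ones just found, and every $u$ and $d$ is $O(\sqrt\theta)$. By (11), the plane $\Pi+2R\ell$ of each cell lies below all other sources. Every probe therefore has $F\le0$.

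An *incidence* is a pair consisting of a cell and one of its free vertices. Each incidence has a value $u$. Incidences come in tangent pairs, with two pairs at the origin of a cross.

Rings and wires leaving taps have the level of their variable, and bars have the level of their inequality. For a cross or elbow fed by level $k$, the outgoing wire has level $k+1$, as does the tangent pair at which it starts. The incidence at $v_3$ of an elbow has level $k$. Paired incidences thus have equal levels, and so do all incidences of any cell that is not an elbow.

Let $m_k$ be the largest $|u|$ at level $k$, with $m_{K+2}=0$. By (5), a vertex with an incidence of level $k$ has $|d|^2\le3m_k$.

### 2. The linearized system

Let $\mathcal L_k$ be the following system in the values $u$ of level $k$:

- (a) $\sum_i\lambda_iu_i\le0$ for each ordinary probe outside elbows;
- (b) $u+u'\ge0$ for each tangent pair;
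- (c) $u_3\le0$ for each elbow fed by level $k$;
- (d) $u_1\le0$ for each elbow fed by level $k-1$.

Consider an exact solution. By (a) and (b), entry values are non-decreasing along rings and wires. All entry values of a ring therefore equal one number $x$, the value of its variable, and all exit values equal $-x$.

A wire from a tap has entry values at least $\pm x$, according to its nominal load. A wire from a cross has entry values at least $0$, by (a) in the inner cell. The same holds for a wire from an elbow, by (d). Summing along a bar gives $\sum c\,u_3\le0$ over its receiving cells. So the variables satisfy the inequalities of level $k$ with all squares replaced by zero.

For $k\ge1$, (7)–(10) then force every variable of level $k$ to vanish. All wires now have non-negative entry values. Their final values vanish, by the bar inequality or by (c). Monotonicity and (b) force all remaining values to vanish. Hence $\mathcal L_k$ has only the zero solution. The same is true of $\mathcal L_0$ together with $\delta_0\le0$, since (c) implies $\delta_0\ge0$.

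If a rational system $Au\le0$ of polynomial size has only the zero solution, then
$$\|u\|_\infty\le C\max_i(Au)_i\quad\text{for all }u.\tag{14}$$
Indeed, minimizing $\max_i(Au)_i$ over a facet of the unit cube is a linear program. Its optimum is positive and has polynomial bit size.

### 3. Decay from level to level

We return to the actual values $u$, and claim that
$$m_{k+1}\le Cm_k^2\qquad(0\le k\le K).\tag{15}$$
We argue by downward induction on $k$. From the previous step we use only its consequence $m_{k+2}\le m_{k+1}^{3/2}$, so constants do not accumulate.

Consider the violations of $\mathcal L_{k+1}$. By (3) and (4), inequality (a) is violated by at most $Cm_{k+1}^{3/2}$. Inequality (b) holds exactly. For (c), the probe $(1:1:1)$ gives
$$u_3\le m_{k+2}+C(m_{k+1}+m_{k+2})^{3/2}\le Cm_{k+1}^{3/2}.$$
For (d), the probe $(1:1:0)$ gives
$$u_1\le\langle g,d_1\rangle\le C(m_k+m_{k+1})\,m_{k+1}^{1/2}.\tag{16}$$
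By (14), $m_{k+1}\le Cm_{k+1}^{3/2}+Cm_km_{k+1}^{1/2}$. The first term on the right is at most $m_{k+1}/2$, and (15) follows.

Consequently (a)–(c) hold at every level $k$ up to an error $Cm_k^{3/2}$. Define the value of each variable as the entry value of one chosen cell of its ring. The summations of Step 2 show that the entry values of a ring agree up to $Cm_k^{3/2}$. They also show that (8) holds up to $Cm_K^{3/2}$.

### 4. The two squares

Let $y$ be a variable of level $k$. Let $w$ be the first entry value of a wire leaving a cross or an elbow fed by $y$.

*Cross.* Let $u$ be the value of the inner cell at the origin. Then $u\le Cm_{k+1}^{3/2}$, and (5) gives $\eta=u+w\le2m_{k+1}$. By (2) and (15), the displacement along the ring is $\rho=y+O(m_k^{3/2})$. Since $\eta\ge\rho^2$,
$$w=\eta-u\ \ge\ y^2-Cm_k^{5/2}.\tag{17}$$

*Elbow.* The incoming wire and (c) give $-y-Cm_k^{3/2}\le u_3\le Cm_k^{3/2}$. By (4) and (15), $|g|\le|y|+Cm_k^{3/2}$. Using (1), (5) and the first inequality of (16),
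$$w=\eta_1-u_1\ \ge\ |d_1|^2-\langle g,d_1\rangle\ \ge\ -\tfrac14|g|^2\ \ge\ -\tfrac14y^2-Cm_k^{5/2}.\tag{18}$$

Further errors along wires and bars of level $k+1$ are $O(m_{k+1}^{3/2})=O(m_k^3)$. So the inequalities (7) and (9) of level $k+1$ hold up to $Cm_k^{5/2}$.

### 5. Conclusion

Suppose that $\alpha:=m_0>0$, and put $\alpha_k=\alpha^{2^k}$. Recall that $\alpha=O(\sqrt\theta)$, so small fixed powers of $\alpha$ absorb $C$. From (15),
$$m_k\le(C\alpha)^{2^k}\le\alpha_k^{0.99}.$$
The errors found above therefore satisfy $Cm_k^{3/2}\le\alpha_k^{1.4}$ and $Cm_k^{5/2}\le\alpha_k^{2.4}$.

Applying (14) at level $0$ gives $\alpha\le C\max(\delta_0,\alpha^{3/2})$. Hence $\delta_0\ge4\alpha^{1.01}$. If $\delta_k\ge4\alpha_k^{1.01}$ and $k<K$, then (7) yields
$$\delta_{k+1}\ge8\alpha_k^{2.02}-\alpha_k^{2.4}\ge4\alpha_{k+1}^{1.01}.$$
Thus $\delta_K\ge\alpha_K^{1.01}$.

Put $\xi_j=x_j/\delta_K$. By (8), the point $\xi$ lies within $O(\alpha_K^{0.39})$ of $[1,2]^n$. Sum (9) over $l$, use (6), and divide by $\delta_K^2$. This gives $q_i(\xi)\le C\alpha_K^{0.38}$ for every $i$. Projecting $\xi$ onto the box, we obtain
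$$\omega\le C\alpha_K^{0.38}<2^{-2^K}=\gamma.$$

If $\omega\ge\gamma$, it follows that $m_0=0$. By (15) and (5), every $\eta$ and every $d$ vanishes, so the sources are those of $\mathbf W$. By (11), each probe can use only the three sources of its own cell, and its weights on them are unique. The remaining pixels are extreme rays. Hence $\mathbf H$ is determined as well. ∎

## Appendix C. Proof of Proposition 3

We keep $\infty$ and the fixed vertices, and move the free vertices. All sources remain lifts, so $\eta=|d|^2$. All displacements will be $O(t)$, which is much smaller than $\theta$. Every probe with three positive weights therefore stays over its displaced triangle, and for such a probe it suffices to check $F\le0$.

### 1. Radial motions

Suppose that $d_i=\rho_in_i+O(r^2)$ in a cell, where $r=\max_i|\rho_i|$. Then
$$R\langle g,n_i\rangle=\ell(v_i)-\ell(o)=\rho_i-\ell(o)+O(r^2),$$
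and (3) becomes
$$F=\Big(1+\frac{\ell(o)}R\Big)\sum_i\lambda_i\rho_i-\frac1{2R}\sum_i\lambda_i\rho_i^2+O(r^3).\tag{19}$$
The quadratic term is negative and dominates the remainder. An ordinary probe with three positive weights is thus covered whenever $\sum_i\lambda_i\rho_i\le0$.

For the probe $(1:1:0)$, suppose that $v_1$ and $v_2$ move exactly radially, with $\rho_2=-\rho_1$. The chord between their lifts passes at distance $\rho_1^2$ below the probe, which is therefore covered.

### 2. Rings and wires

Give each variable a positive value $O(t)$, to be chosen in Step 3. On the ring of $x$, move each free vertex radially, with $\rho=x$ at entries and $\rho=-x$ at exits. On a wire from a tap, do the same with its load $\pm x$. By Step 1, the ordinary probes of these cells are covered.

*Cross.* Move the origin by $y$ along the ring, as prescribed, and by $O(y^2)$ across it, so that it stays on the circle of the inner cell. The inner probe has $F=0$, and (19) still applies to the two ring cells. The outgoing wire has first entry value $w=|d|^2=y^2+O(y^4)$.

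*Elbow.* Here $\rho_3=-y$. Take
$$d_1=\big(\tfrac38y^2-c_1y^3\big)n_1-\tfrac12y\,n_3.$$
Then $u_1=\tfrac12y^2-c_1y^3+O(y^4)$. By (4), $g=-yn_3+O(y^2)$, so $\langle g,d_1\rangle=\tfrac12y^2+O(y^3)$. The last implied constant is absolute as long as $c_1y\le1$. A large absolute constant $c_1$ therefore gives $F\le0$ for the probe $(1:1:0)$.

This probe lies over the displaced triangle, because $v_1$ has moved to the side of the diameter opposite $v_3$. The probe $(1:1:1)$ has $F=-y/3+O(y^2)<0$. The outgoing wire has first entry value
$$w=|d_1|^2-u_1=-\tfrac14y^2+O(y^3).$$

In both cases, move the exit of the first wire cell radially, with $\rho=-w-c_2y^3$. In that cell $|g|=O(y^2)$ and all displacements are $O(y)$. So (3) gives $F\le0$ for a large absolute constant $c_2$. Continue radially along the wire with the *actual load* $w+c_2y^3$. It differs from the nominal load by $O(y^3)$.

### 3. Values and bars

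Choose $\xi\in[1,2]^n$ with $q_i(\xi)\le-\gamma$ for all $i$. Put $\delta_k=t^{2^k}$ and $x_j=\delta_K\xi_j$. Give the $y_{il}$, the copies and the crossing variables their forced values. Then (8) and (10) hold. So does (7) with actual loads, because it has a factor $2$ to spare.

Let $\tau_{il}=a_{il}y_{il}^2+O(\delta_K^3)$ be the actual square terms in (9). Since $Ct^{2^K}\le\gamma$,
$$\sum_l\tau_{il}\le-\gamma\delta_K^2+C\delta_K^3\le0.$$
Multiply the negative terms by the factor in $[1/C,1]$ that makes this sum zero. Let the $\sigma_{il}$ be the resulting partial sums. Then (9) holds. Since the positive terms come first, $\sigma_{il}\ge\delta_K^2/C$. Every variable of level $k$ is thus within a factor $C$ of $t^{2^k}$.

Consider a bar with actual terms $\tau_1,\tau_2$ and possibly $\tau_3$. Their sum is non-positive. Move its free vertices radially, with entry displacement $\rho=\tau_1$ between the first two receiving cells and $\rho=-\tau_3$ between the second and third. Each of its ordinary probes has $\sum_i\lambda_i\rho_i\le0$, and is covered by (19).

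### 4. Sentinels

By the sign rule, each sentinel is placed at an incidence with $u\le-t^{2^k}/C$, where $k$ is the level of that incidence. All values in its cell are $O(t^{2^k})$. By (3) and (4),
$$F=u+O\big((\theta+t)\,t^{2^k}\big)<0.$$
On the ring of $\delta_0$ we have $u=-t+O(t^2)$, so $F\le-t/2$. All pixels are covered. ∎

## Appendix D. Proof of Theorem 3

Distances on the sphere are geodesic. For a unit vector $e$, let $D_1\le D_2$ be its distances to the two nearest axes. For generic $e$ these two axes span an edge: the second-best vertex for $\langle\cdot,e\rangle$ has a better neighbour, which must be the best vertex. By (12) and continuity,
$$\max_n\langle b_n,e\rangle\ge\tfrac34\cos D_1+\tfrac14\cos D_2\quad\text{for all }e.\tag{20}$$

### 1. The relaxation is exact

Unit masses on the $\mu_p$ are feasible for (13). Let $\nu$ be any feasible measure of mass at most $P$. Let $r_p$ be the distance from $\mu_p$ to the nearest other axis. Since
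$$\tfrac34+\tfrac14\cos r_p=\tfrac12\big(1+\cos^2(r_p/2)\big)>\cos(r_p/2),$$
the cap $\Gamma(\mu_p)$ lies in the open ball $U_p$ of centre $\mu_p$ and radius $r_p/2$. These balls are disjoint. Each therefore has mass exactly one, and there is no mass elsewhere.

Let $\varepsilon$ be the largest distance from an atom to the centre of its ball. Suppose that $\varepsilon>0$, attained by an atom $a\in U_p$. Follow the great circle from $a$ through $\mu_p$, and let $e(s)$ be the point at distance $s$ beyond $\mu_p$. The continuous function
$$\min_{q\ne p}\mathrm{dist}(e(s),\mu_q)-s$$
equals $r_p>2\varepsilon$ at $s=0$ and is negative at $s=\pi$. Choose $s$ where it equals $2\varepsilon$. At $e=e(s)$ we then have $D_1=s$ and $D_2=s+2\varepsilon$.

Put $\varphi=s+\varepsilon\in(\varepsilon,\pi)$. The atom $a$, and all atoms outside $U_p$, are at distance at least $\varphi$ from $e$. On the other hand, the right-hand side of (20) equals
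$$\cos\varphi\cos\varepsilon+\tfrac12\sin\varphi\sin\varepsilon\ >\ \cos\varphi.$$
This inequality is clear if $\varphi\ge\pi/2$. Otherwise it follows from $\tan\varphi>\tan\varepsilon>2\tan(\varepsilon/2)$.

So $\Gamma(e)$ contains only atoms of $U_p$ other than $a$, and its mass is less than one. This contradiction shows that $\varepsilon=0$. Hence $\nu$ consists of unit masses on the true axes.

### 2. Uniqueness of the sources

Let at most $P$ points $c_j$ of the unit ball enclose $\mathcal B$. Choose $o\in\mathcal B$ in the open ball, distinct from all $c_j$. Push each $c_j$ away from $o$ until it reaches the sphere. The convex hull can only grow, so unit masses on the pushed points are feasible for (13). By Step 1, there are exactly $P$ pushed points and they are the $\mu_p$.

Since $P\ge3$, the set $\mathcal B$ has dimension at least two. If some $c_j$ were in the open ball, we could choose $o$ outside all the lines $c_j\mu_p$. The pushed point would then not be an axis, a contradiction. So the $c_j$ are the $\mu_p$.

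### 3. Running time

Each edge of the source polytope contains two distinct points of $\mathcal B$. Being a face, it contains two distinct pixels $b_n$. Each axis is therefore an endpoint of a chord through two pixels. It is also rational, as the intersection of two distinct rational lines.

Restrict (13) to the $O(N^2)$ rational endpoints $\mu$ of such chords. The candidates lying in $\Gamma(e)$ depend only on the signs of the numbers $\langle\mu-b_n,e\rangle$. All constraints are thus obtained by enumerating the faces of an arrangement of $O(N^3)$ planes in $\mathbb R^3$. The resulting linear program has polynomial size, and Step 1 identifies its unique optimum.

### 4. Sharpness

Place the axes at the vertices of a regular $P$-gon on the equator. Take as pixels the mixtures $\beta\mu_p+(1-\beta)\mu_q$ of adjacent axes. The polygon rotated by $\pi/P$ contains all these pixels as soon as
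$$\beta+(1-\beta)\cos\frac{2\pi}P\le\cos\frac\pi P,$$
that is, when $1-\beta\ge1/\big(2+2\cos(\pi/P)\big)$. For $\beta<3/4$, this holds for all large $P$. ∎
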